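# Running Risk in the Risk-Reward Framework for Competitive Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

In al-Binali's risk-reward framework, the risk of a strategy is its competitive ratio divided by the optimal one. This comparison is made once, before any input is seen. We ask what a forecast is worth if the comparison is repeated in every period, against the best ratio that can still be guaranteed. We call the largest of these quotients the *running risk*.

Consider any online maximization problem with compact convex decision sets and concave performance. If risk $t>1$ earns a reward $f\ge1$, we show that running risk $t$ earns at least $\left(\frac{tf-1}{t-1}\right)^{1-1/t}$. This is best possible for every $t$ and $f$, as is its extension to separate tolerances for the two risks. For convex cost minimization, the best possible general guarantee is less than $2.72$, however large $f$ is.

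For unidirectional trading with bounded rates and an unknown number of periods, we find the exact tradeoff between risk, running risk and reward for the forecast that the rate reaches a given level. We also characterize all guarantees, depending on the maximum rate, that a given running risk allows.

**Keywords:** Competitive analysis, Forecast, Online algorithms, Running risk, Unidirectional trading.

# Chapter 1. Introduction

An investor must convert a dollar to yen at rates between 1 and 100. The optimal competitive ratio is 3.63. She expects the rate to reach 100 and has a risk tolerance of 2, so the framework of al-Binali [1] lets her use any strategy with ratio at most 7.26.

Suppose that the first rate is 90. Selling everything would guarantee a ratio below 1.12. The strategy proposed in [1] secures 12.4 yen and waits. She agreed to be at most twice as exposed as a cautious investor, and she is now more than six times as exposed.

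A better implementation cannot remove the difficulty. We will see that in this example *every* reward-maximizing strategy has running risk above 5.4. It is therefore natural to ask how much reward is left to an investor who wants her tolerance respected throughout the game. Our answer has three parts.

- We convert any algorithm for a convex problem into one with a prescribed running risk, and find the exact worst-case loss of reward. For maximization problems, running risk $t$ suffices to achieve on every input the weighted geometric mean $(r^\star)^{1/t}r^{1-1/t}$. Here $r^\star$ is the optimal competitive ratio and $r$ is the ratio of any chosen online algorithm on that input.
- We solve unidirectional trading, with rates in $[1,M]$ and an unknown number of periods, for the forecast analyzed in [1]. If the forecast is that the rate reaches $M$, then as $M\to\infty$ a fixed risk $t>1$ allows a restricted ratio tending to $t/(t-1)$. With running risk $t$, the optimum is asymptotic to $(\ln M)^{1/t}$.
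- For the same trading problem, we reduce every forecast about the maximum rate to a system of linear inequalities. In particular, a forecast of a tighter upper bound loses no reward at all.

Chapter 2 gives definitions and earlier work. Chapter 3 introduces running risk and proves the general bounds. Chapters 4 and 5 treat trading, and Chapter 6 concludes.

# Chapter 2. Online Algorithms, Risk and Reward

## 2.1 Definitions and Concepts

An instance $\sigma\in\Sigma$ is a finite sequence of requests. A *history* is a prefix, possibly empty, of an instance. An online algorithm assigns a decision to each nonempty history, so that its decisions along each instance are feasible. Write

$$r_A(\sigma)=\frac{\mathbf{perf}(\sigma)}{\mathbf{perf}_A(\sigma)},\qquad r_A=\sup_\sigma r_A(\sigma),\qquad r^\star=\inf_A r_A,$$

where $\mathbf{perf}(\sigma)$ is the offline optimum. We assume that $r^\star<\infty$.

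Following [1], the *risk* of $A$ is $r_A/r^\star$. A *forecast* is a set $F\subseteq\Sigma$. The *restricted ratio* of $A$ is $\hat r_A=\sup_{\sigma\in F}r_A(\sigma)$, and its *reward* is $r^\star/\hat r_A$.

We call a problem *convex* if decisions lie in $\mathbb R^k$ and, for each instance, the feasible decision sequences form a compact convex set on which performance is positive, continuous and concave. A convex combination of online algorithms is then an online algorithm. Unidirectional trading with bounded rates is convex, whether or not the number of periods is known.

## 2.2 Previous Work

El-Yaniv *et al.* [5] solve the unidirectional problem and show how to profit from an adversary's mistakes by recomputing the attainable ratio. That ratio is also computed in [1, Lemma 5.13], but risk is never measured against it. Hartline, Johnsen and Shah [8] study *subgame optimal* algorithms, which must exploit inputs that are not worst case, with ski rental as their example. These are the closest ideas to ours. They correspond in spirit to a running risk of 1.

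The tradeoff of [1] is now usually called consistency versus robustness. Sun *et al.* [11] determine it for unidirectional trading with a predicted maximum rate. Elenter *et al.* [6] decide which profiles of ratios are feasible and give an adaptive Pareto-optimal algorithm. Li, Christianson and Li [9] study optimality for each individual prediction. In these papers the robustness bound is fixed before the input arrives. Corollary 4.9 and Theorem 5.1 extend the tradeoff of [11] and the feasibility result of [6] to every bound $\tau>1$ on the running risk.

Our conversion borrows from investment under drawdown constraints [3, 7]. In particular, the exponent $1-1/\tau$ and the form of our invariant (3.2) occur in the Azéma–Yor transform [2, Example 3.3] and in Dawid *et al.* [4]. There, the protected quantity is wealth, which is linear in the strategy. Here it is the value of the remaining game, which is only concave, so a mixture of strategies can face a stricter requirement than the average of its parts. We therefore choose the mixture by feedback.

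# Chapter 3. Running Risk

We first define running risk, and then show how to control it in maximization and cost problems.

## 3.1 Definition

A *continuation* of $A$ at a history $h$ is an algorithm that agrees with $A$ on all nonempty proper prefixes of $h$. It inherits the past decisions of $A$, but is free to choose the current one. Let

$$r(A\mid h)=\sup_{\sigma\text{ extending }h}r_A(\sigma),\qquad r^\star(A\mid h)=\inf_{B\text{ a continuation of }A\text{ at }h}r(B\mid h),$$

where $\sigma=h$ is allowed. The *running risk* of $A$ is

$$\rho_A=\sup_h\frac{r(A\mid h)}{r^\star(A\mid h)}.$$

The empty history gives the risk of [1], and $r^\star(A\mid h)\ge1$. Hence $r_A/r^\star\le\rho_A\le r_A$. We use $t$ for the tolerance on risk and $\tau\ge t$ for the tolerance on running risk.

In a convex problem an optimal continuation exists. The continuations form a compact set in the product topology, and $r(B\mid h)$ is a supremum of continuous functions of $B$.

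## 3.2 Maximization Problems

For $\tau>1$ define

$$\varphi_\tau(X)=\begin{cases}X&1\le X\le\tau,\\[3pt] \tau\left(\dfrac{X-1}{\tau-1}\right)^{1-1/\tau}&X\ge\tau.\end{cases}$$

This function is increasing, concave and continuously differentiable, and $\varphi_\tau(X)<X$ for $X>\tau$.

Put $\kappa=1/(\tau-1)$. For $0<x\le1$ we have $1+\kappa(1-x)\le\exp(\kappa(1-x))\le x^{-\kappa}$. Taking reciprocals gives

$$\frac{\tau-1}{\tau-x}\ge x^\kappa.\tag{3.1}$$

**Theorem 3.1** *Consider a convex maximization problem. Let $1\le t\le\tau$, $\tau>1$ and $R=tr^\star$. For every algorithm $B$ with risk at most $t$, there is an algorithm $A$ with risk at most $t$ and running risk at most $\tau$ such that*

$$\frac{R}{r_A(\sigma)}\ge\varphi_\tau\!\left(\frac{R}{r_B(\sigma)}\right)\qquad\text{for every }\sigma.$$

*In particular, if $B$ has reward $f$ for some forecast, then $A$ has reward at least $\varphi_\tau(tf)/t$.*

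**Proof:** Write $X_P(\sigma)=R/r_P(\sigma)$, which is concave in the algorithm $P$. By assumption $X_B\ge1$.

Algorithm $A$ maintains a *plan* $P$, which is an online algorithm, and a *floor* $\eta$. Initially $P=B$ and $\eta=1$. At a nonempty history $h$ it computes $Y=R/r^\star(P\mid h)$. If $Y>\tau\eta$, it takes an optimal continuation $O$ of $P$ at $h$, sets

$$\eta'=\frac Y\tau,\qquad\lambda=\frac{\tau-1}{\tau-\eta/\eta'},\qquad P'=\lambda P+(1-\lambda)O,$$

and replaces $(P,\eta)$ by $(P',\eta')$. In either case it then makes the decision prescribed by the plan.

An update does not alter past decisions. So the decisions of $A$ on an instance are those of its final plan, and are feasible. For the same reason $r^\star(A\mid h)=r^\star(P\mid h)$.

We claim that for every $\sigma$ extending the current history,

$$X_P(\sigma)\ge\eta+\eta^{-\kappa}\bigl(X_B(\sigma)-1\bigr).\tag{3.2}$$

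This holds initially. In an update, $X_O(\sigma)\ge Y$ and $\lambda\eta+(1-\lambda)Y=\eta'$. Concavity gives

$$X_{P'}(\sigma)\ge\eta'+\lambda\eta^{-\kappa}\bigl(X_B(\sigma)-1\bigr),$$

and $\lambda\eta^{-\kappa}\ge(\eta')^{-\kappa}$ by (3.1). This proves the claim.

The floor never decreases, so (3.2) gives $r_A\le R\le\tau r^\star$. After a nonempty history $h$ has been processed, the floor is at least $Y/\tau$. Hence $r(A\mid h)\le\tau R/Y=\tau r^\star(A\mid h)$, and $\rho_A\le\tau$.

Finally, the minimum of $\eta+\eta^{-\kappa}(X-1)$ over $\eta\ge1$ is $\varphi_\tau(X)$. It is attained at $\eta=1$ if $X\le\tau$, and at $\eta=(\kappa(X-1))^{1-1/\tau}$ otherwise. ■

The case $\tau=t$ is the bound in the abstract. Corollary 4.8 will show that the theorem cannot be improved.

**Corollary 3.2** *In a convex maximization problem, for every $t>1$ and every online algorithm $B$, however risky, there is an algorithm $A$ with $\rho_A\le t$ and*

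$$r_A(\sigma)\le(r^\star)^{1/t}\,r_B(\sigma)^{1-1/t}\qquad\text{for every }\sigma.$$

**Proof:** Let $B'=\frac1tA^\star+(1-\frac1t)B$, where $A^\star$ is an optimal online algorithm. With $q=r^\star/r_B(\sigma)$ we have $tr^\star/r_{B'}(\sigma)\ge1+(t-1)q$. Apply Theorem 3.1 to $B'$ with $\tau=t$, and use

$$\varphi_t\bigl(1+(t-1)q\bigr)\ge tq^{1-1/t}.$$

This is an equality for $q\ge1$, and the weighted arithmetic-geometric mean inequality for $q<1$. ■

## 3.3 Cost Problems

In a *convex cost problem*, the concave performance is replaced by a positive, continuous, convex cost, and $r_A(\sigma)=\mathbf{cost}_A(\sigma)/\mathbf{cost}(\sigma)$. The other definitions are unchanged. The same method applies, but now the guaranteed reward is bounded.

**Theorem 3.3** *Let $t>1$ and $f>1$. If risk $t$ allows reward $f$ in a convex cost problem, then running risk $t$ allows reward at least*

$$\chi_t(f)=\left(\frac{t-1/f}{t-1}\right)^{t-1}<\exp(1).$$

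*Conversely, for every $\varepsilon>0$ there are a convex cost problem and a forecast for which risk $t$ allows reward at least $f-\varepsilon$, but running risk $t$ allows at most $\chi_t(f)+\varepsilon$.*

**Proof:** Let $\tau=t$, $R=tr^\star$ and $Q_P(\sigma)=r_P(\sigma)/R$. Start with the given algorithm $B$ as the plan, and with a *ceiling* $\eta=1$. At $h$ let $Y=r^\star(P\mid h)/R$. If $tY<\eta$, update the plan as before, using

$$\eta'=tY,\qquad x=\eta'/\eta,\qquad\lambda=\frac{x(t-1)}{t-x}.$$

Again $\lambda\eta+(1-\lambda)Y=\eta'$, and now (3.1) gives $\lambda\ge x^{1+\kappa}$. Convexity therefore preserves the invariant

$$Q_P(\sigma)\le\eta-\eta^{1+\kappa}\bigl(1-Q_B(\sigma)\bigr).$$

The ceiling never increases and is at most $tY$ after $h$, so $\rho_A\le t$. On the forecast, $Q_B\le1/(tf)$. Substituting this and maximizing over $\eta>0$ gives $Q_A\le1/(t\chi_t(f))$, with the maximum at $\eta=1/\chi_t(f)$. This proves the first statement.

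For the converse, a unit of work is to be spread over $n\ge2$ periods, with $s_i\ge0$ done in period $i$. The adversary stops the game after some period $j\le n$, and the cost is $\delta/n+s_j$. Feasibility means that $\sum_{i\le j}s_i\le1$, with equality if $j=n$. The offline cost is always $\delta/n$.

If work $x$ remains before period $j$ and $k=n-j+1$, the least cost that can be guaranteed is $\gamma_j=\delta/n+x/k$. In particular $\gamma_1=(\delta+1)/n$.

Let $p=(1-1/f)/(t-1/f)$ and $J=\lceil pn\rceil$, and take the forecast $j>J$. Work at the rate $t/n$ for $J$ periods and at the rate $1/(fn)$ afterwards, stopping when the work is done. This is feasible since $tp+(1-p)/f=1$. Its risk is at most $t$. Its reward is at least $(\delta+1)/(\delta+1/f)$, which exceeds $f-\varepsilon$ for small $\delta$.

Running risk $t$ forces $\delta/n+s_j\le t\gamma_j$. Since $k\gamma_j=\delta/n+s_j+(k-1)\gamma_{j+1}$, we get $\gamma_{j+1}\ge\gamma_j(k-t)/(k-1)$. For large $n$ the reward is thus at most

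$$\frac{\gamma_1}{\gamma_{J+1}}\le\prod_{k=n-J+1}^{n}\frac{k-1}{k-t}.$$

As $n\to\infty$, the product tends to $(1-p)^{-(t-1)}=\chi_t(f)$. ■

# Chapter 4. Unidirectional Trading with Running Risk

The investor has one dollar and is offered rates in $[1,M]$, where $M>1$. In each period she may convert any part of her remaining dollars to yen. The sequence may end after any period, and what is left is then converted at the rate 1. The offline optimum is the maximum rate $U$.

For $1<u\le M$ put

$$\ell(u)=\ln\frac{M-1}{u-1},\qquad K(u)=\frac u{u-1}+\ell(u),\qquad\Lambda(u)=(u-1)K(u),\qquad g(u)=\frac{u^2}{\Lambda(u)}.$$

The optimal competitive ratio is the root of $\ell(r^\star)=r^\star$ [5]. Note that $\Lambda(u)\ge u$, and that the derivative of $u/\Lambda(u)$ is $(u-\ell(u))/\Lambda(u)^2$. So on $[r^\star,M]$ the function $u/\Lambda(u)$ increases from $1/r^\star$ to 1, and $g$ increases from 1 to $M$.

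We study the forecast of [1, Chapter 5], namely $F_L=\{U\ge L\}$, for $r^\star\le L\le M$.

## 4.1 The Best Continuation

Let $\nu$ be the measure on $(1,M]$ with density $(x-1)^{-2}$ and an additional atom of mass $1/(M-1)$ at $M$. Then

$$\nu[u,M]=\frac1{u-1},\qquad\int_{[u,M]}x\,d\nu(x)=K(u).\tag{4.1}$$

An investor holding $y$ yen and $d$ dollars has *secured* $w=y+d$, which is what she receives if the sequence ends. A trade at the rate $u$ can raise $w$ to any value up to $y+du$. Define

$$z(u)=\frac{y+du}{u-1}=d+\frac w{u-1}.$$

Trading at the rate $u$ leaves $z(u)$ unchanged, and trading at a lower rate decreases it. For fixed holdings and $u<u'$,

$$z(u')=z(u)-w\,\nu[u,u').\tag{4.2}$$

The next lemma is a form of the recomputed ratio of [1, 5]. We include its proof because we need it for arbitrary holdings.

**Lemma 4.1** *Let $1<u\le M$ and let $h$ contain no rate above $u$. Evaluate $w$ and $c=z(u)/K(u)$ just before the last decision of $A$ on $h$, or at the start if $h$ is empty. Then $r^\star(A\mid h)\ge1/c$. Equality holds if $h$ ends with $u$ and $w\le cu$.*

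**Proof:** Let $B$ be a continuation with $r(B\mid h)=1/b$. Append the rates $u=u_0<\dots<u_N=M$ to $h$. The amount $w_j$ secured after $u_j$ is at least $bu_j$, since the sequence may end there. By (4.2),

$$z(u)\ge\sum_{j<N}w_j\,\nu[u_j,u_{j+1})+\frac{w_N}{M-1}.\tag{4.3}$$

Refining the partition gives $z(u)\ge bK(u)$, so $b\le c$.

For equality, raise $w$ to $cu$ now, and to $ce$ at each later new high $e$. This needs at most $(cu-w)/(u-1)+c\,\ell(u)=d$ dollars. ■

**Corollary 4.2** *If $\rho_A\le\tau$ and $h$ ends with its highest rate $u>1$, then after trading $A$ has secured at least $u\,z(u)/(\tau K(u))$.*

**Proof:** If $w>cu$ before the trade, there is nothing to prove. Otherwise $r^\star(A\mid h)=1/c$, and the sequence may end at $h$. ■

## 4.2 Trading Strategy 3

We continue the numbering of strategies in [1]. Fix $\tau>1$ and a number $R$ with

$$r^\star\le R\le L,\qquad g(R)\le\tau.\tag{4.4}$$

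**Trading Strategy 3 (TS3)**

1. Call a period *active* if its rate $e$ is a new high and $e\ge R$. Trade only in active periods, after computing $c=(y+de)/\Lambda(e)$.
2. If $e<L$, raise the secured amount to $e\max(1/R,\ c/\tau)$.
3. If $e\ge L$, raise the secured amount to $ec$.

Its restricted ratio will be expressed through the function

$$\xi(u)=1+\frac{R-\ell(R)}{K(u)}=1+\bigl(g(R)-1\bigr)\frac{K(R)}{K(u)}.$$

## 4.3 Analysis of Trading Strategy 3

### 4.3.1 Proof of Risk-Tolerance

**Lemma 4.3** *Under (4.4), the trades of TS3 are feasible, its competitive ratio is at most $R$, and its running risk is at most $\tau$.*

**Proof:** In the first active period, $c=e/\Lambda(e)\ge1/r^\star\ge1/R$. Whenever $c\ge1/R$, the prescribed amount lies between $e/R\ge1$ and $ec\le y+de$.

Let $e<e'$ be the rates of consecutive active periods, with values $c$ and $c'$, and let $w$ be the amount secured at $e$. By (4.1), $e\,\nu[e,e')\le K(e)-K(e')$. So (4.2) gives

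$$c'\ge c+\left(c-\frac we\right)\left(\frac{K(e)}{K(e')}-1\right)\ge c.\tag{4.5}$$

By induction, $c$ and the prescribed amounts never decrease, and all trades are feasible.

TS3 ends with at least $U/R$ yen, also when $U<R$. Thus its competitive ratio is at most $R$.

Suppose that $h$ contains an active period, and let $c$ belong to the last one. Lemma 4.1 gives $r^\star(\mathrm{TS3}\mid h)\ge1/c$, while every extension yields at least $cU/\tau$ yen. If $h$ contains no active period, Lemma 4.1 with $u=R$ gives $r^\star(\mathrm{TS3}\mid h)\ge\Lambda(R)/R\ge R/\tau$. In both cases the quotient is at most $\tau$. ■

### 4.3.2 Computing the Restricted Ratio

Let $D(X)=X-\max(1,X/\tau)$, an increasing function. Differentiating each branch of $\varphi_\tau$ shows that

$$(X-1)\,\varphi_\tau'(X)=D\bigl(\varphi_\tau(X)\bigr).\tag{4.6}$$

**Lemma 4.4** *Under (4.4), the restricted ratio of TS3 for $F_L$ is at most $R/\varphi_\tau(\xi(L))$.*

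**Proof:** If $R=L$, then in all active periods $Rc\ge g(R)=\varphi_\tau(\xi(L))$, and rule 3 gives the result.

Let $R<L$. TS3 does not trade at the rate $R$. Inserting this rate before the first active period if necessary, we may assume that the first active rate is $R$.

We claim that $Rc\ge\varphi_\tau(\xi(e))$ in every active period, up to and including the first with $e\ge L$. At $e=R$ both sides equal $g(R)$. Suppose that the claim holds at $e<L$, and put $a=K(e)/K(e')-1$, so that $\xi(e')-\xi(e)=a(\xi(e)-1)$. By (4.5) and rule 2, then (4.6), and then concavity,

$$Rc'\ge Rc+aD(Rc)\ge\varphi_\tau(\xi(e))+\varphi_\tau'(\xi(e))\bigl(\xi(e')-\xi(e)\bigr)\ge\varphi_\tau(\xi(e')).$$

This proves the claim. Since $\xi$ and $c$ are nondecreasing, rule 3 yields at least $U\varphi_\tau(\xi(L))/R$ yen whenever $U\ge L$. ■

### 4.3.3 Proof of Optimality

**Lemma 4.5** *Assume (4.4). Suppose that $\rho_A\le\tau$ and that $r_A(\sigma)\le R$ for all $\sigma$ beginning with the rate $R$. Then the supremum of $r_A(\sigma)$ over those $\sigma\in F_L$ that begin with $R$ is at least $R/\varphi_\tau(\xi(L))$.*

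**Proof:** If $R=L$, apply Lemma 4.1 to the history $\langle R\rangle$. Otherwise offer the rates $u_j=R+j\delta$ for $0\le j\le N$, where $\delta=(L-R)/N$. Let $z_j$ be the value of $z(u_j)$ when $u_j$ is offered, so $z_0=R/(R-1)$. By (4.2), the hypothesis and Corollary 4.2,

$$z_{j+1}\le z_j-u_j\,\nu[u_j,u_{j+1})\max\left(\frac1R,\frac{z_j}{\tau K(u_j)}\right).$$

The right side is nondecreasing in $z_j$, because $u_j\nu[u_j,u_{j+1})\le K(u_j)$. Hence $z_j\le\zeta_j$, where $\zeta_0=z_0$ and the $\zeta_j$ satisfy the recurrence with equality.

Now $u_j\nu[u_j,u_{j+1})=-K'(u_j)\delta+O(\delta^2)$. Up to an error $O(\delta^2)$ per step, the recurrence is therefore Euler's method for

$$\zeta'(u)=K'(u)\max\left(\frac1R,\frac{\zeta(u)}{\tau K(u)}\right),\qquad\zeta(R)=\frac R{R-1}.$$

As $R>1$, the right side is continuous and uniformly Lipschitz in $\zeta$ for $u\in[R,L]$. So $\zeta_N\to\zeta(L)$ as $N\to\infty$.

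The solution is $\zeta=K\varphi_\tau(\xi)/R$. Indeed, the initial value is correct, and $K\xi'=-(\xi-1)K'$ together with (4.6) gives

$$\bigl(K\varphi_\tau(\xi)\bigr)'=K'\bigl(\varphi_\tau(\xi)-D(\varphi_\tau(\xi))\bigr)=K'\max\bigl(1,\varphi_\tau(\xi)/\tau\bigr).$$

Every extension of $\langle u_0,\dots,u_N\rangle$ lies in $F_L$. By Lemma 4.1, the supremum of $r_A$ over these extensions is at least $K(L)/z_N\ge K(L)/\zeta_N$. Let $N\to\infty$. ■

**Theorem 4.6** *Let $1\le t\le\tau$, $\tau>1$ and $r^\star\le L\le M$. Let $R$ be the largest number in $[r^\star,\min(tr^\star,L)]$ with $g(R)\le\tau$. Among all algorithms with risk at most $t$ and running risk at most $\tau$, the least restricted ratio for $F_L$ is*

$$\frac{R}{\varphi_\tau\!\left(1+\dfrac{R-\ell(R)}{K(L)}\right)},$$

*and TS3 attains it.*

**Proof:** Lemmas 4.3 and 4.4 give the upper bound. If $R=L$, the lower bound is Lemma 4.1 at the history $\langle L\rangle$. If $R=tr^\star$, Lemma 4.5 applies directly. In the remaining case $g(R)=\tau$. Then Lemma 4.1 gives $r(A\mid\langle R\rangle)\le\tau\Lambda(R)/R=R$, and Lemma 4.5 applies again. ■

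## 4.4 Consequences

Every trading algorithm has $\rho_A\le r_A\le M$. So for large $\tau$ the new constraint disappears, and Theorem 4.6 gives the optimum of the original framework.

**Corollary 4.7** *Let $t>1$ and $tr^\star<L\le M$, and let $f$ be the optimal reward for $F_L$ at risk $t$. The least running risk of an algorithm with risk at most $t$ and reward $f$ is exactly $tf$.*

**Proof:** Take $R=tr^\star$. Theorem 4.6 with large $\tau$ gives $tf=\xi(L)$, and $\xi(L)>\xi(R)=g(R)\ge t$. For every $\tau\ge g(R)$, the same theorem gives the optimal reward $\varphi_\tau(tf)/t$. This equals $f$ if and only if $\tau\ge tf$. ■

**Corollary 4.8** *For all $1<t\le\tau$ and $f\ge1$, there are a convex maximization problem and a forecast whose optimal reward at risk $t$ is $f$, and whose optimal reward at risk $t$ and running risk $\tau$ is $\varphi_\tau(tf)/t$.*

**Proof:** For $M>t$ choose $R\in[r^\star,M]$ with $g(R)=t$. Then $R\le tr^\star=O(\ln M)$, so $\xi(M)\to\infty$ as $M\to\infty$. Since $\xi(R)=t$, we can choose $M$ and $L\ge R$ with $\xi(L)=tf$.

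Restrict the trading problem to sequences whose first rate is $R$. By Lemma 4.1 its optimal competitive ratio is $\Lambda(R)/R=R/t$, so risk at most $t$ means ratio at most $R$. The quantities $r^\star(A\mid h)$ are unchanged for nonempty $h$, and the empty history is equivalent to $\langle R\rangle$. Hence Lemmas 4.3–4.5 apply, and the optimal reward is $\varphi_\tau(\xi(L))/t$. For large $\tau$ this equals $f$. ■

Next suppose that the investor is given a prediction of $U$. The *consistency* of her method is its worst ratio over all predictions and all sequences for which the prediction is exact. Sun *et al.* [11] show that for each $R\in[r^\star,M]$ and each prediction, some algorithm has competitive ratio at most $R$, and ratio at most

$$R\Big/\left(1+\frac{R-\ell(R)}{K(M)}\right)$$

when the prediction is exact. They convert leftover dollars at the last rate. Appending a last rate of 1 carries their result over to our model.

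**Corollary 4.9** *For $1\le t\le\tau$ and $\tau>1$, the optimal consistency at risk $t$ and running risk $\tau$ is the value in Theorem 4.6 for $L=M$.*

**Proof:** With $R$ as in Theorem 4.6, apply Theorem 3.1, with risk tolerance $R/r^\star$, to the algorithm of [11]. For the lower bound, the prediction $U=M$ is the forecast $F_M$. ■

For $L=M$ and $1<\tau=t<M$ we have $g(R)=t$, and the optimal restricted ratio simplifies to

$$\frac{\Lambda(R)}{R}\left(\frac{K(M)}{K(R)}\right)^{1-1/t}.$$

Fix $t$ and let $M\to\infty$. Since $r^\star\le R\le tr^\star$ and $r^\star\sim\ln M$, both $K(R)$ and $\Lambda(R)/R$ are asymptotic to $\ln M$, while $K(M)\to1$. The ratio is therefore asymptotic to $(\ln M)^{1/t}$. Without the constraint on running risk, $R=tr^\star$ and the ratio $R/\xi(M)$ tends to $t/(t-1)$. Table 4.1 gives some values.

| $M$ | $t$ | $r^\star$ | Best $\hat r$ at risk $t$ | Running risk this requires | Best $\hat r$ at running risk $t$ |
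|---|---|---|---|---|---|
| 1.2 | 1.02 | 1.07 | 1.04 | 1.05 | 1.05 |
| 3.5 | 1.2 | 1.54 | 1.20 | 1.54 | 1.30 |
| 100 | 2 | 3.63 | 1.33 | 5.45 | 1.72 |

Table 4.1: The two notions of tolerance compared, for the forecast that the rate reaches $M$.

# Chapter 5. Arbitrary Forecasts of the Maximum Rate

We keep the trading problem of Chapter 4. An algorithm *meets the target* $G:[1,M]\to[0,\infty)$ if it always obtains at least $G(U)$ yen. A risk tolerance $t$ and a restricted ratio $\hat r$ for a forecast $\{U\in S\}$ form one such target. So do the profiles of [6].

The constraint $\rho_A\le\tau$ is not linear, since its benchmark depends on the algorithm's own past decisions. Nevertheless, linear inequalities describe the targets that it allows.

## 5.1 The Feasible Targets

**Theorem 5.1** *Let $\tau\ge1$. Some algorithm with running risk at most $\tau$ meets $G$ if and only if there is a nondecreasing function $W\ge\max(1,G)$ on $[1,M]$ such that, with $Z(u)=\int_{[u,M]}W\,d\nu$,*

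- *(a) $Z(u)\le u/(u-1)$ for $1<u\le M$;*
- *(b) $W(x)/x\ge1/(\tau r^\star)$ for $1\le x\le M$;*
- *(c) $W(x)/x\ge Z(u)/(\tau K(u))$ for $r^\star\le u\le x\le M$.*

Condition (a) is the familiar budget constraint (compare [4, 5, 6]), and (b) bounds the initial risk. The new condition is (c). It says that the average of $W(x)/x$ over $[u,M]$, under the measure $x\,d\nu(x)$, is at most $\tau$ times its infimum there. This is Muckenhoupt's $A_1$ condition [10], imposed on intervals that end at $M$.

**Proof:** *Sufficiency.* At each new high $e>1$, compute $\beta=z(e)/Z(e)$ and raise the secured amount to $\beta W(e)$.

At the first such high, $\beta\ge1$ by (a). At the next high $e'$, (4.2) and the monotonicity of $W$ give

$$z(e')=\beta Z(e)-\beta W(e)\,\nu[e,e')\ge\beta Z(e').$$

So $\beta$ and the prescribed amounts never decrease. Also $\beta W(e)\le\beta(e-1)Z(e)=y+de$, so the trades are feasible. Since $W(u)\le(u-1)Z(u)\le u$ for all $u>1$, we have $W(1)=1$. Thus the algorithm always obtains at least $W(U)$.

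Suppose that the highest rate of $h$ is $u\ge r^\star$, and let $\beta$ be the value computed there. By Lemma 4.1, $r^\star(A\mid h)\ge K(u)/(\beta Z(u))$. An extension with maximum $x$ yields at least $\beta W(x)$, so (c) gives $r(A\mid h)\le\tau r^\star(A\mid h)$. For any other history, $z(r^\star)\le r^\star/(r^\star-1)$. Lemma 4.1 then gives $r^\star(A\mid h)\ge r^\star$, and (b) applies.

*Necessity.* Let $A$ meet $G$ with $\rho_A\le\tau$. Take a finite set $E\subset[1,M]$ containing $1$, $r^\star$ and $M$, and offer its points in increasing order. Let $W_E(x)$ be the amount secured after the last point not exceeding $x$, and let $z_E(u)$ be the value of $z(u)$ when $u$ is offered.

The function $W_E$ is nondecreasing, with values in $[1,M]$. At the points of $E$ it dominates $G$ and satisfies (b). As in (4.3),

$$\int_{[u,M]}W_E\,d\nu\le z_E(u)\le\frac u{u-1}\qquad(u\in E,\ u>1).\tag{5.1}$$

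Put $c(u)=z_E(u)/K(u)$. We show by induction on $u$ that

$$W_E(x)/x\ge c(u)/\tau\qquad(u,x\in E,\ r^\star\le u\le x).\tag{5.2}$$

For $u=r^\star$ this follows from (b), since $c(r^\star)\le1/r^\star$. Let $u'$ be the point after $u$. There are two cases.

- If $W_E(u)\le c(u')u'$, then by Lemma 4.1 the best continuation at $u'$ has ratio $1/c(u')$. So (5.2) holds for $u'$ because $\rho_A\le\tau$.
- Otherwise, (4.2) gives
$$z_E(u)\ge c(u')\bigl(K(u')+u'\nu[u,u')\bigr)\ge c(u')K(u).$$
Then $c(u')\le c(u)$, and (5.2) for $u'$ follows from (5.2) for $u$.

Order the sets $E$ by inclusion. By Tychonoff's theorem, a subnet of $(W_E)$ converges pointwise to a nondecreasing function $W$. The integrals over each $[u,M]$ with $u>1$ converge too. This is because one finite Riemann sum, with the atom treated separately, approximates the integrals of all nondecreasing $[1,M]$-valued functions to any given accuracy. Any given $u$ and $x$ eventually belong to $E$. Hence $W\ge\max(1,G)$ and (b) hold in the limit, and (5.1) and (5.2) give (a) and (c). ■

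## 5.2 A Tighter Upper Bound

One of the forecasts proposed in [1, Section 6.2.1] is that the rate never exceeds some $M'<M$. In contrast to Corollary 4.7, its full reward is available at no additional running risk.

**Corollary 5.2** *For the forecast $\{U\le M'\}$, every reward that is attainable with risk at most $t$ is attainable with running risk at most $t$.*

**Proof:** Let $B$ have risk at most $t$ and restricted ratio $\hat r$, and put

$$W(x)=\max\left(1,\ \frac x{tr^\star},\ \frac{\min(x,M')}{\hat r}\right).$$

Apply the necessity part of Theorem 5.1 to the two guarantees of $B$, with $\tau=M$. The resulting function is nondecreasing, so it dominates $W$. Hence $W$ satisfies (a). It clearly satisfies (b) with $\tau=t$.

Since $W(x)/x$ is nonincreasing, so is its average $Z(u)/K(u)$. For $u\ge r^\star$ this average is at most $Z(r^\star)/K(r^\star)\le1/r^\star$, so (c) follows from (b). Now apply the sufficiency part with $G=W$. ■

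# Chapter 6. Conclusion

## 6.1 Contributions

We asked what remains of the reward in al-Binali's framework when risk is reassessed in every period. For convex maximization problems, at least $\varphi_\tau(tf)/t$ remains, and trading with a known first rate shows that no more can be promised. For convex cost problems with $\tau=t$, the corresponding quantity is $\chi_t(f)<2.72$. For trading with an unknown number of periods, we gave an optimal strategy for the forecast that a level is reached, and a feasibility criterion for all forecasts of the maximum rate.

## 6.2 Future Work

Theorem 3.1 also covers trading with a known number of periods, and forecasts that depend on the order of the rates, such as support levels. We have not determined the exact optimum in either case. With a known number of periods, the passage of time alone can improve the best attainable ratio. An investor may then have to trade even when the rate is not at a new high.
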